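# A phase transition for the law of a whole eigenvector of ultra-high-dimensional generalized spiked sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of all coordinates of a sample eigenvector in the generalized spiked model with independent features and $p\asymp n^\alpha$, $\alpha>1$. The entries have a smooth density whose first nonzero cumulant beyond the variance has even order $q$. We compute the asymptotic total variation distance between the law of the non-spike part of any non-trivial eigenvector and an explicit law on the sphere that does not depend on the entry distribution. The distance tends to $0$ if $\alpha<q-2$, tends to $1$ if $\alpha>q-2$, and follows a Gaussian profile at $\alpha=q-2$. For symmetric entries with nonzero excess kurtosis, a whole eigenvector is therefore universal exactly when $\alpha<2$.

## 1 Introduction

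A principal component is a list of $p$ loadings, which in practice are ranked, thresholded and plotted. Such operations involve all the loadings at once, whereas most of the asymptotic theory concerns a few projections of the eigenvector.

The standard setting for this theory is the spiked model of Johnstone [16]. Seo [21] recently studied its generalized form
$$\widetilde Q=\widetilde\Sigma^{1/2}\widetilde X\widetilde X^\top\widetilde\Sigma^{1/2},\qquad p\asymp n^\alpha,\quad \alpha\in(1,\infty),$$
where $\widetilde X$ has i.i.d. entries and $\widetilde\Sigma$ has a general bounded bulk and finitely many spikes. In this ultra-high-dimensional regime, an outlier eigenvector lies near a cone around its population counterpart, and the other eigenvectors are delocalized. These conclusions take the same form for every $\alpha$ and every entry distribution.

The cone is almost flat, since the squared overlap with its axis has order $(n/p)^{1/2}$. Nearly all of the eigenvector is thus described by its position *on* the cone. We ask what the law of this position is, and whether it too is insensitive to the entry distribution. The answer depends on $\alpha$.

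### 1.1 Related works

The transition for outlier eigenvalues was found in [1]. For Gaussian data with a white bulk, Paul [19] showed that the normalized non-spike part of an eigenvector is exactly uniform. This relies on rotational invariance, which is lost for a general bulk and for non-Gaussian entries. Silverstein [22] investigated how close non-Gaussian eigenvectors are to Haar measure, and found that the fourth moment affects statistics that sum over many eigenvectors.

Limit laws for projections of individual eigenvectors were obtained in [9, 7, 4]; the results of [7] allow $p\asymp n^\alpha$ with a white bulk. For a general bulk, Ding, Li and Yang [12] obtained such laws, together with quantum unique ergodicity, when $p\asymp n$. For $\alpha>1$, [21] gives first-order limits for projections of outlier eigenvectors and for their weighted sums. For Wigner matrices, recent work gives quantitative universality [6], order statistics of edge eigenvectors [3] and Gumbel laws [18]. These results concern particular classes of statistics. A total variation estimate covers all statistics of the eigenvector simultaneously.

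The Gram matrix has a known total variation transition at $p\asymp n^3$, beyond which it is close to a Gaussian matrix [10, 20]. The transition found here is a different one. It occurs at an exponent set by the cumulants, and Gaussian behavior holds below it rather than above.

Several tools are borrowed. We use a Kac–Rice formula for an eigenpair, as in [13, 15], the eigenvalue counting argument of [14], the reduction of gap bounds to anti-concentration from [17], and the isoperimetric inequality of [2].

### 1.2 An overview of main results

Theorem 3.2 identifies the universal law and gives the distance to it for every eigenvector with nonzero eigenvalue. The spikes may be subcritical, critical, supercritical or repeated. Theorem 3.4 gives a deterministic formula for non-outlier eigenvectors. Theorem 3.6 shows that above the threshold a single principal component determines the cumulant $\kappa_q$ consistently.

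The threshold has a simple heuristic explanation. Up to scaling, the $j$th loading is $x_j\cdot w$, where $x_j$ is a row of the data and $w\in\mathbb R^n$ is an eigenvector of the Gram matrix. If $w$ were independent of the rows, the loadings would be independent given $w$, with $q$th cumulant $\kappa_q\sum_aw_a^q\approx n^{1-q/2}$. A sample of size $p$ detects this cumulant once $p\gg n^{q-2}$; compare the information expansions in [8].

However, $w$ is a function of the same rows, and this dependence changes the law at leading order. We handle it by conditioning on both singular vectors and integrating by parts in directions that preserve them. This yields the gradient of the eigenvector's density, to a precision finer than the cumulant correction.

The results have three restrictions. The population covariance is diagonal, skewed entries are not covered, and we treat one eigenvector at a time.

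**Organization.** Section 2 introduces the model and the reference laws. Section 3 states the results. Appendix A contains the spectral estimates, and Appendix B contains the proofs of the theorems.

**Notation.** We write $\phi=p/n$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Scalar functions act entrywise on $X$. The standard normal distribution function is $\Phi$. Hermite polynomials are defined by $e^{ux-tu^2/2}=\sum_kH_k(x;t)u^k/k!$, and $H_k=H_k(\cdot\,;1)$. A function is *tame* if it is smooth and it and all its derivatives grow at most polynomially.

## 2 Model

### 2.1 Spiked covariance matrix model and assumptions

Fix $r\ge0$, and let
$$\widetilde\Sigma=\operatorname{diag}(\widetilde\sigma_1,\dots,\widetilde\sigma_r)\oplus\Sigma,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p).$$
The first $r$ rows of $\widetilde X\in\mathbb R^{(r+p)\times n}$ are $y_1,\dots,y_r$. The other rows $x_1,\dots,x_p$ form the matrix $X=(x_{ja})$.

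**Assumption 2.1.** There is a constant $\varsigma\in(0,1)$ such that the following hold.

(i) **Dimensionality.** $p\asymp n^\alpha$ for a fixed $\alpha>1$.

(ii) **Entries.** The entries of $\widetilde X$ are i.i.d. with mean $0$, variance $1$ and a fixed density $f>0$. The function $\rho=-f'/f$ is tame, and $\liminf_{|x|\to\infty}\operatorname{sgn}(x)\rho(x)>0$. For an even integer $q\ge4$, the cumulants satisfy $\kappa_3=\dots=\kappa_{q-1}=0$.

(iii) **Bulk.** $\varsigma\le\sigma_j\le\varsigma^{-1}$ for all $j$.

(iv) **Spikes.** $0<\widetilde\sigma_k\le\varsigma^{-1}\phi^{1/2}$ for all $k$.

*Remark 2.2.* Some regularity is necessary, because discrete entries give a discrete eigenvector law. Every symmetric non-Gaussian density with the regularity in (ii) has a unique such $q$ with $\kappa_q\ne0$. Examples are the logistic law and symmetric finite Gaussian location mixtures. For Gaussian entries every even $q$ is allowed, and taking $\widetilde\Sigma$ diagonal loses no generality. The normalization of [21] is recovered by dividing $\widetilde Q$ by $\sqrt{(p+r)n}$.

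The Gram matrix is
$$W=\widetilde X^\top\widetilde\Sigma\widetilde X=S+X^\top\Sigma X,\qquad S=\sum_{k\le r}\widetilde\sigma_ky_ky_k^\top .$$
Almost surely its eigenvalues satisfy $\lambda_1>\dots>\lambda_n>0$. Let $\mathbf w_m$ be its unit eigenvectors, with independent uniform signs. The corresponding eigenvectors of $\widetilde Q$ are $\widetilde{\mathbf u}_m=\lambda_m^{-1/2}\widetilde\Sigma^{1/2}\widetilde X\mathbf w_m$.

Fix any deterministic index $i=i(n)\le n$, and write $\lambda=\lambda_i$ and $w=\mathbf w_i=(w_a)$. Define
$$\xi=Xw,\qquad \eta=\Sigma\xi,\qquad \mu=\xi^\top\Sigma\xi=\lambda-w^\top Sw,\qquad \omega=\mu^{-1/2}\Sigma^{1/2}\xi,$$
$$P=I-ww^\top,\qquad \Pi=I-\eta\eta^\top/|\eta|^2,\qquad b=-PSw,\qquad \beta=|b|^2/\mu .$$
Then
$$\widetilde{\mathbf u}_i=\lambda^{-1/2}\big(\widetilde\sigma_1^{1/2}\,y_1\cdot w,\ \dots,\ \widetilde\sigma_r^{1/2}\,y_r\cdot w,\ \mu^{1/2}\omega\big).$$
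The $\sigma$-field $\mathcal H=\sigma(y_1,\dots,y_r,\lambda,w)$ determines $\mu$, $\beta$ and the first $r$ coordinates. The remaining unknown is the position on the cone, $\omega\in\mathbb S^{p-1}$. If $r=0$, then $\omega=\widetilde{\mathbf u}_i$, $\mu=\lambda$ and $\beta=0$.

### 2.2 Reference laws on the sphere

For $\mu>0$ and $\beta\ge0$, define the probability measure
$$\nu_{\mu,\beta}(d\omega)\ \propto\ (\omega^\top\Sigma\omega)^{-(n-1)/2}\exp\Big(-\frac\mu2\,\omega^\top\Sigma^{-1}\omega-\frac{\beta}{2\,\omega^\top\Sigma\omega}\Big)\,d\omega .\tag{2.1}$$
It does not involve $f$, and it is uniform when $\Sigma=I$.

Through $\xi=\mu^{1/2}\Sigma^{-1/2}\omega$, we also regard it as a measure on the ellipsoid $\mathcal E_\mu=\{\xi^\top\Sigma\xi=\mu\}$. The symbol $\nabla$ denotes the gradient on $\mathcal E_\mu$. We call $(\mu,\beta)$ *admissible* if $|\mu-\operatorname{tr}\Sigma|+\beta\le c_0p$, where $c_0=c_0(\varsigma)$ is a small constant. In that case $|\eta|^2\asymp p$ on $\mathcal E_\mu$.

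**Lemma 2.3.** Let $(\mu,\beta)$ be admissible, let $\nu=\nu_{\mu,\beta}$, and let $n$ be large.

1. For Lipschitz $g$, we have $\int|g-\int g\,d\nu|\,d\nu\le C\int|\nabla g|\,d\nu$.
2. For $t>0$, we have $\nu(\|\xi\|_\infty>t)\le Cpe^{-ct^2}$.
3. On the sphere, $d_{\rm TV}(\nu,\nu_{\mu',\beta'})\le Cp^{-1/2}(|\mu-\mu'|+|\beta-\beta'|)$.

*Proof.* With respect to surface measure on $\mathcal E_\mu$, the density of $\nu$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V=|\xi|^2/2+n\log|\eta|+\mu\beta/(2|\eta|^2).$$
The second fundamental form is $\mathrm{II}=\Pi\Sigma\Pi/|\eta|$. Let $D$ denote the derivative in $\mathbb R^p$. By the Gauss equation,
$$\operatorname{Ric}+\operatorname{Hess}\mathcal V=\Pi(D^2\mathcal V)\Pi+\Big(\operatorname{tr}\mathrm{II}-\frac{\eta\cdot D\mathcal V}{|\eta|}\Big)\mathrm{II}-\mathrm{II}^2=\Pi+O\Big(\frac{|\mu-\operatorname{tr}\Sigma|+\beta+n}{p}\Big).$$
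This is at least $1/2$ on the tangent space. By [2], this curvature bound gives the Gaussian isoperimetric inequality with a dimension-free constant. That inequality implies (1) and Gaussian concentration of Lipschitz functions. Since $\xi_j$ is symmetric, (2) follows. For (3), apply (1) to the ratio of the two densities, whose logarithm has gradient bounded by the right-hand side of (3). ∎

## 3 Main results

**Definition 3.1** (Stochastic domination). An event has *high probability* if, for every $D$, its complement has probability $O(n^{-D})$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\epsilon B$ with high probability for every $\epsilon>0$. Such bounds are uniform in all indices, and we also use the notation for deterministic quantities.

Set
$$\Psi=\phi^{-1/4}+n^{-1/4},\qquad s_0=p^{1/2}n^{1-q/2},\qquad s=|\kappa_q|\sqrt{p/q!}\;\sum_{a=1}^nw_a^q .$$
By Jensen's inequality and Lemma A.1,
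$$n^{1-q/2}\le\sum_aw_a^q\prec n^{1-q/2}.\tag{3.1}$$

### 3.1 The law on the cone

Let $\mathsf d=d_{\rm TV}\big(\operatorname{Law}(\omega\mid\mathcal H),\,\nu_{\mu,\beta}\big)$.

**Theorem 3.2.** Suppose that Assumption 2.1 holds, and let $1\le i\le n$.

(i) We have $\mathbb E\,\mathsf d\prec\Psi+s_0$. In particular, $\mathbb E\,\mathsf d\to0$ if $\alpha<q-2$.

(ii) If $\kappa_q\neq0$, then for every $\alpha>1$,
$$\mathsf d=2\Phi(s/2)-1+o_{\mathbb P}(1).$$
In particular, $\mathsf d\to1$ in probability if $\alpha>q-2$. If $\alpha=q-2$, then $\mathbb P(\mathsf d\ge c)\to1$ for some $c>0$.

For Gaussian entries, part (i) applies with arbitrarily large $q$. Hence (2.1) describes the Gaussian model for every $\alpha$, and part (ii) measures the departure from Gaussian behavior.

*Example 3.3* (Johnstone's model). Let $\Sigma=I$ and $\alpha<q-2$. Then $\omega$ is asymptotically uniform and independent of $\mathcal H$, for outliers and non-outliers alike. Every distributional limit theorem for a uniform vector transfers to $\omega$. For instance,
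$$\mathbb P\big(p\|\omega\|_\infty^2-2\log p+\log\log p+\log\pi\le x\big)\to\exp(-e^{-x/2}).$$

### 3.2 Non-outlier eigenvectors and recovery of the cumulant

Call the model *regular* if $r=0$, or if the spikes satisfy [21, Assumption 2.1(iv)]. The latter means that the numbers $\phi^{-1/2}\widetilde\sigma_k$ are bounded, exceed the critical value by a constant, and are separated from each other by a constant.

Let $\gamma_m$ be the upper $m/n$ quantile of the deterministic spectral law $\varrho$ of [21], and put $\bar\gamma_m=\sqrt{(p+r)n}\,\gamma_{m-r}$. For a regular model, [21, Theorems 3.2 and 3.5, Lemma A.4] give, for $m>r$ and $1\le k\le r$,
$$|\lambda_m-\bar\gamma_m|\prec n^{-1/6}p^{1/2},\qquad \langle\widetilde{\mathbf u}_m,e_k\rangle^2\prec(np)^{-1/2},\qquad \lambda_k-\lambda_m\ge c\sqrt{np},\tag{3.2}$$
the last with high probability. These estimates are used only for the next theorem.

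**Theorem 3.4.** Suppose that Assumption 2.1 holds with $\kappa_q\ne0$, that the model is regular, and that $r<i\le n$. Then for every $\alpha>1$,
$$d_{\rm TV}\big(\operatorname{Law}(\omega),\nu_{\bar\gamma_i,0}\big)=2\Phi(s_*/2)-1+o(1),\qquad s_*=\frac{|\kappa_q|\,(q-1)!!}{\sqrt{q!}}\sqrt{\frac{p}{n^{q-2}}}.$$

The limiting distance depends neither on $\Sigma$ nor on the position of the eigenvalue in the spectrum.

*Example 3.5.* Let $\widetilde\Sigma=I$, $\kappa_3=0$, $\kappa_4\neq0$ and $p/n^2\to y\in(0,\infty)$. The distance between the law of any non-trivial sample eigenvector and the uniform law converges to
$$2\Phi\big(|\kappa_4|\sqrt{3y/32}\big)-1 .$$

Above the threshold, an explicit statistic detects the failure of universality. Define
$$\widehat T(\omega)=\sum_{j=1}^pH_q\big(\sqrt{\operatorname{tr}\Sigma/\sigma_j}\;\omega_j\big).$$
For $q=4$ and $\Sigma=I$, this is $p$ times the excess kurtosis of the loadings.

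**Theorem 3.6.** Suppose that Assumption 2.1 holds with $\kappa_q\ne0$ and $\alpha>q-2$. Then for any $1\le i\le n$,
$$\frac{\widehat T(\omega)}{p\sum_aw_a^q}\to\kappa_q\quad\text{in probability}.$$

## Appendix A. Spectral estimates

We use the standard large deviation bounds [5]. If $x$ has independent centered entries with bounded moments, and $v,M$ are independent of $x$, then $v\cdot x\prec|v|$. For entries of unit variance, also $x^\top Mx-\operatorname{tr}M\prec\|M\|_F$.

Let $\mathcal I=\mathbb E\rho(x)^2=\mathbb E\rho'(x)$, and note that $\mathbb E\rho(x)=0$ and $\mathbb Ex\rho(x)=1$. If $x$ has i.i.d. entries of density $f$ and $|v|=1$, then $v\cdot x$ has density at most $\sqrt{\mathcal I}$. Indeed,
$$|\mathbb Eh'(v\cdot x)|=|\mathbb E\,h(v\cdot x)\,v\cdot\rho(x)|\le\sqrt{\mathcal I}\,\|h\|_\infty .$$

The matrix Bernstein inequality [23], applied after truncating the rows at length $n^{1/2+\epsilon}$, gives
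$$\|X^\top\Sigma^kX-\operatorname{tr}\Sigma^k\|+\|\rho(X)^\top\Sigma X-\operatorname{tr}\Sigma\|\prec\sqrt{np}\qquad(k=1,2).\tag{A.1}$$
Also $\|S\|\prec\sqrt{np}$. Consequently,
$$|\mu-\operatorname{tr}\Sigma|\prec\sqrt{np},\qquad |b|\prec\sqrt{np},\qquad\beta\prec n.\tag{A.2}$$
The matrix $\Gamma=\widetilde X^\top\widetilde\Sigma^2\widetilde X$ satisfies $\|\Gamma\|\prec p$, and $\Gamma\ge cp$ with high probability. Write $\ell=\phi^{1/2}$ for the scale of eigenvalue spacings.

**Lemma A.1.** For all $m,a$ and all $u\ge1/n$,
$$\sup_{E\in\mathbb R}\sum_k\frac1{|\lambda_k-E|+\ell}\prec\frac1\ell,\qquad \mathbf w_m(a)\prec n^{-1/2},\qquad \mathbb P(\lambda_m-\lambda_{m+1}\le u\ell)\prec u .$$

*Proof.* Let $(\lambda^{(a)}_m,\mathbf w^{(a)}_m)$ be the eigenpairs of $W$ with row and column $a$ removed, with the eigenvectors padded by a zero. Let $\mathbf c_a$ be the $a$th column of $\widetilde X$, and put $t_m^{(a)}=\mathbf c_a\cdot\widetilde\Sigma\widetilde X\mathbf w_m^{(a)}$. The second factor is independent of $\mathbf c_a$, so $t_m^{(a)}\prec\sqrt p$. With $\mathcal G=(W-z)^{-1}$, we have
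$$\frac1{\mathcal G_{aa}}=W_{aa}-z-\sum_m\frac{(t^{(a)}_m)^2}{\lambda_m^{(a)}-z},\tag{A.3}$$
$$(\lambda_k-\lambda_m^{(a)})\,\mathbf w_m^{(a)}\cdot\mathbf w_k=t_m^{(a)}\,\mathbf w_k(a).\tag{A.4}$$

*Counting.* By the bounds on $\Gamma$, with high probability every sum of $k\ge n^\epsilon$ consecutive terms $(t_m^{(a)})^2$ is at least $cpk$. Suppose that $[E-\ell,E+\ell]$ contains $N\ge2n^\epsilon$ eigenvalues of $W$. Interlacing and the imaginary part of (A.3) give $|\mathcal G_{aa}(E+\mathrm i\ell)|\le C\ell/(pN)$. Hence
$$N\le2\ell\sum_a\operatorname{Im}\mathcal G_{aa}\le C/N,$$
a contradiction. Summing over intervals of length $\ell$ proves the first claim. By interlacing, it also holds for the minors.

*Delocalization.* Take $z=E+\mathrm in^\epsilon\ell$, and let $\mathcal G^{(a)}$ be the padded resolvent of the minor. The sum in (A.3) is a quadratic form in $\mathbf c_a$. It differs from $\operatorname{tr}\Gamma\mathcal G^{(a)}$ by
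$$O_\prec(p\|\mathcal G^{(a)}\|_F)=O_\prec(n^{-\epsilon/2}\sqrt{np}).$$
The matrix $\mathcal G-\mathcal G^{(a)}$ has rank one and norm at most $2/\operatorname{Im}z$. Also $W_{aa}=\operatorname{tr}\Sigma+O_\prec(\sqrt p)$. Thus, for all $a,c$,
$$|1/\mathcal G_{aa}-1/\mathcal G_{cc}|\prec n^{-\epsilon/2}\sqrt{np}.$$
The counting bound gives $\min_c|\mathcal G_{cc}|\le n^{-1}\operatorname{tr}|\mathcal G|\prec(np)^{-1/2}$. Therefore $\mathcal G_{aa}\prec(np)^{-1/2}$ for every $a$. Take a union bound over integers $E\in[0,Cp]$. For the integer nearest to $\lambda_m$, we obtain $\mathbf w_m(a)^2\le2\operatorname{Im}z\,\operatorname{Im}\mathcal G_{aa}\prec n^{\epsilon-1}$.

*Gaps.* With high probability, at least $n^{1-\epsilon}$ indices $a$ satisfy $|\mathbf w_m(a)|\ge1/(2\sqrt n)$. If $\lambda_m-\lambda_{m+1}\le u\ell$, then (A.4) and interlacing give $|t_m^{(a)}|\le2u\sqrt p$ for all these indices. For a fixed $a$, this event has probability at most $Cu$, by the density bound above. Markov's inequality for the number of such indices finishes the proof. ∎

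**Lemma A.2.** Let $h$ be tame with $\mathbb Eh(x)=0$. Then
$$\sum_ah(x_{ja})\mathbf w_m(a)\prec1,\qquad \sum_ah(x_{ja})w_a^2\prec n^{-1/2},\qquad (P\rho(X)^\top\eta)_a\prec\sqrt p .$$
In particular, $\|\xi\|_\infty\prec1$.

*Proof.* The eigenpairs $(\lambda'_k,\mathbf w'_k)$ of $W-\sigma_jx_jx_j^\top$ are independent of $x_j$ and satisfy Lemma A.1. Write $\mathbf w_m=\sum_kc_k\mathbf w_k'$. Then $|c_k|\le1$ and
$$(\lambda_m-\lambda_k')c_k=\sigma_j(x_j\cdot\mathbf w_m)(x_j\cdot\mathbf w_k').$$
The counting bound gives $\sum_k|c_k|\prec1+|x_j\cdot\mathbf w_m|/\ell$. On the other hand, $|x_j\cdot\mathbf w_m|\prec\sum_k|c_k|$. Since $\ell\ge n^c$, it follows that $\sum_k|c_k|\prec1$. The first two claims now follow by expanding in the basis $\mathbf w_k'$ and using the large deviation bounds.

For the third claim, put $\Xi=\rho(X)^\top\Sigma X-\operatorname{tr}\Sigma$. Then
$$(P\rho(X)^\top\eta)_a=(\Xi w)_a-w_a\,w^\top\Xi w,$$
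and the last term is $O_\prec(\sqrt p)$ by (A.1). Write $w=w_ae_a+\sum_mc_m\mathbf w_m^{(a)}$. By (A.4), $c_m\prec\ell/(|\lambda-\lambda_m^{(a)}|+\ell)$, so $\sum_m|c_m|\prec1$. Finally, $w_a\Xi_{aa}\prec\sqrt p$, and $(\Xi\mathbf w_m^{(a)})_a\prec\sqrt p$ because $X\mathbf w_m^{(a)}$ is independent of column $a$. ∎

Define the reduced resolvent
$$G=\sum_{m\ne i}\frac{\mathbf w_m\mathbf w_m^\top}{\lambda_m-\lambda}.$$

**Lemma A.3.** We have $\mathbb E\big[|Gb|\,\mathbb 1(\|G\|\le1)\big]\prec\sqrt n$.

*Proof.* We have $Gb=-\sum_k\widetilde\sigma_k(y_k\cdot w)Gy_k$. Fix $k$ and drop it from the notation. Let $W^\circ=W-\widetilde\sigma yy^\top$, with eigenvectors $\mathbf w_m^\circ$. Almost surely $G^\circ=(W^\circ-\lambda)^{-1}$ exists, and $w=-\widetilde\sigma(y\cdot w)G^\circ y$.

It follows that $(W-\lambda)G^\circ w=w-y/(y\cdot w)$. Applying $G$ gives $Gy=-(y\cdot w)PG^\circ w$. Let $m\in\{i-1,i\}$ label the eigenvalue of $W^\circ$ closest to $\lambda$. Then
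$$1\ge|w\cdot\mathbf w^\circ_m|=\widetilde\sigma\,|y\cdot w|\,|y\cdot\mathbf w_m^\circ|\,\|G^\circ\|.$$
Therefore
$$\widetilde\sigma\,|y\cdot w|\,|Gy|\le\widetilde\sigma(y\cdot w)^2\|G^\circ\|\le\frac{|y|}{|y\cdot\mathbf w_m^\circ|}.$$
When $\|G\|\le1$, the left side is also at most $\widetilde\sigma|y|^2\prec p$. For each of the two possible labels, $y\cdot\mathbf w_m^\circ$ has a bounded density. The expectation is thus $O_\prec(\sqrt n\log p)$. ∎

## Appendix B. Proof of the main results

### B.1 The conditional density

Given $y_1,\dots,y_r$, a unit vector $w$ is an eigenvector of $W$ with $Xw=\xi$ if and only if
$$X=\xi w^\top+\frac{\eta b^\top}{|\eta|^2}+Z,\qquad Z\in\mathcal T:=\{Z:\ Zw=0,\ Z^\top\eta=0\}.\tag{B.1}$$
The three summands are orthogonal, and $PX^\top\eta=b$. Let $J$ be $|\det(W-\lambda)|_{w^\perp}|$ times the indicator that $\lambda$ is the $i$th eigenvalue of $W$. Write $\mathbf f(X)=\prod f(x_{ja})$.

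**Lemma B.1.** Given $y_1,\dots,y_r$, the law of $(w,\xi,Z)$ is
$$\tfrac12|\eta|^{-(n-1)}\,\mathbf f(X)\,J\;dZ\,d\xi\,dw .$$

*Proof.* Under a variation $\dot X=hw^\top+|\eta|^{-1}\eta c^\top+\dot Z$, with $c\perp w$ and $\dot Z\in\mathcal T$, first-order perturbation theory gives
$$\dot w=-G(|\eta|c+X^\top\Sigma h),\qquad\dot\xi=h+X\dot w.$$
The normal Jacobian of $X\mapsto(w,\xi)$ is therefore $|\eta|^{n-1}/J$. The coarea formula gives the claim, and the factor $1/2$ accounts for the sign of $w$. ∎

We next cut off small gaps. Put $\delta=\phi^{-1/2}/\Psi$ and $\widehat G=G/\delta$, so that $\phi^{-1/2}\le\delta\le\Psi$ for large $n$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $\chi=\chi_0(\operatorname{tr}\widehat G^2)$.

The counting bound gives $\operatorname{tr}|G|\prec\|G\|+\ell^{-1}$. Combining this with the gap bound at $u=n^\epsilon\Psi$, we get
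$$\mathbb P(\chi\ne1)\prec\Psi,\qquad \operatorname{tr}|\widehat G|\prec1\ \text{ on }\{\operatorname{tr}\widehat G^2\le2\}.\tag{B.2}$$
All estimates involving $G$ below are made on this last event.

Let $\Omega\in\mathcal H$ be the event that $(\mu,\beta)$ is admissible. It has high probability by (A.2). On $\Omega$, write $\nu=\nu_{\mu,\beta}$ and define $g$ by
$$\mathbb E[\chi\,u(\xi)\mid\mathcal H]=\int ug\,d\nu\quad\text{for bounded }u.$$
Also put
$$T(\xi)=\sum_jH_q(\xi_j),\qquad \theta=\frac{\kappa_q}{q!}\sum_aw_a^q,$$
so that $s=|\theta|\sqrt{q!\,p}$. The main estimate is the following.

**Proposition B.2.** We have
$$\mathbb E\Big[\mathbb 1_\Omega\int|\nabla g-\theta g\nabla T|\,d\nu\Big]\prec\Psi(1+s_0).$$

### B.2 Proof of Proposition B.2

Let $\mathbb E'$ denote conditional expectation given $(y_1,\dots,y_r,w,\xi)$. We work on the part of $\Omega$ where all $\Pi_{jj}$ and $P_{aa}$ are at least $1/2$. This event has high probability and is determined by the conditioning variables. All integrands below have polynomially bounded moments. Hence the excluded event is negligible, and $\mathbb E'$ preserves bounds of the form $\prec$.

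**Step 1: the gradient of $g$.** Put $\psi(x)=\rho(x)-x$. By Lemma B.1 and (2.1),
$$g(\xi)=c_{\mathcal H}\int_{\mathcal T}e^{-\|Z\|_F^2/2}\,\big(e^{\|X\|_F^2/2}\mathbf f(X)\big)\,\chi J\,dZ .$$
The product $\chi J$ is smooth, since the indicator in $J$ is locally constant where $G$ is finite. As $f$ decays exponentially, we may differentiate under the integral.

Move $\xi$ with velocity $h\perp\eta$, which keeps $\lambda$ fixed. Transport $\mathcal T$ isometrically by $\dot Z=-\eta h^\top\Sigma Z/|\eta|^2$. By (B.1),
$$\dot X=hw^\top+|\eta|^{-2}\big(\Pi\Sigma h\,b^\top-\eta\,h^\top\Sigma XP\big).$$
The derivative of $\chi J$ is $\delta J\operatorname{tr}(K_0\dot W)$, where $K_0=\chi\widehat G-2\chi_0'(\operatorname{tr}\widehat G^2)\widehat G^3$. Therefore
$$g\,d\nu=\mathbb E'[\chi]\;\mathbb P(d\xi\mid\mathcal H),\qquad \nabla g\,d\nu=\Pi\,\mathbb E'[\mathbf s_1+\mathbf s_2+\mathbf s_3+\mathbf s_4]\;\mathbb P(d\xi\mid\mathcal H),$$
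where
$$\mathbf s_1=-\chi\psi(X)w,\qquad \mathbf s_2=-\frac{\chi\,\Sigma\Pi\psi(X)b}{|\eta|^2},\qquad \mathbf s_3=\frac{\chi\,\Sigma XP\psi(X)^\top\eta}{|\eta|^2},$$
$$\mathbf s_4=\frac{2\delta}{|\eta|^2}\,\Sigma\big(\Pi\Sigma XK_0X^\top\eta-XK_0X^\top\Sigma\eta\big).$$
We show that $\mathbf s_1$ produces $\theta g\nabla T$ and that the other three terms are errors.

**Step 2: integration by parts with $w$ and $\xi$ fixed.** Define
$$V^{ja}=\frac{\Pi e_je_a^\top P}{\Pi_{jj}P_{aa}}\in\mathcal T .$$
Then $V^{ja}_{ja}=1$, and Lemmas A.1 and A.2 give
$$V^{ja}_{lc}\prec(\mathbb 1_{l=j}+p^{-1})(\mathbb 1_{c=a}+n^{-1}).\tag{B.3}$$
Let $\partial_{ja}$ be the derivative in the direction $V^{ja}$, and let $\partial^k$ denote any composition of $k$ such derivatives.

In the basis $(\mathbf w_m)$, the entries of $\partial W$ are $O_\prec(n^{-1/2})$ and those of $\partial^2W$ are $O_\prec(n^{-1})$, by (B.3) and the same lemmas. Moreover $\partial^3W=0$ and $\partial\widehat G=-\delta\widehat G(\partial W)\widehat G$. Expanding products in this basis and using $\operatorname{tr}|\widehat G|\prec1$, we obtain, for $k,m\ge1$,
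$$|\partial^k\log J|+\sum_{t,t'}\big|\mathbf w_t^\top(\partial^k\widehat G^m)\mathbf w_{t'}\big|+|\partial^k\chi|\prec\delta n^{-k/2}.\tag{B.4}$$

For a tame $h$ with $\mathbb Eh(x)=0$, let $h^\sharp(x)=f(x)^{-1}\int_x^\infty hf$. The tail condition in Assumption 2.1(ii) shows that $h^\sharp$ is tame. It satisfies $(h^\sharp f)'=-hf$, and so $\mathbb E[h^\sharp u']=\mathbb E[hu]$ for tame $u$. Put
$$A_{ja}=\partial_{ja}\log J-\sum_{(l,c)\ne(j,a)}V^{ja}_{lc}\rho(x_{lc}),\qquad \mathcal D_{ja}=\partial_{ja}+A_{ja}.$$
Let $F$ be tame in $Z$ and supported in $\{\operatorname{tr}\widehat G^2\le2\}$. Integrating $\partial_{ja}\big(h^\sharp(x_{ja})F\,\mathbf fJ\big)$ over $\mathcal T$ gives
$$\mathbb E'[h(x_{ja})F]=\mathbb E'[h^\sharp(x_{ja})\,\mathcal D_{ja}F].\tag{B.5}$$

We have $\mathbb E[\psi(x)x^k]=k\,\mathbb Ex^{k-1}-\mathbb Ex^{k+1}$. This vanishes for $k\le q-2$ and equals $-\kappa_q$ for $k=q-1$. We can therefore define $\psi_0=\psi$ and $\psi_{k+1}=\psi_k^\sharp$ for $k\le q-2$. Iterating (B.5) yields
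$$\mathbb E'[\psi(x_{ja})F]=\mathbb E'[\psi_{q-1}(x_{ja})\,\mathcal D_{ja}^{q-1}F],\qquad \mathbb E\psi_{q-1}(x)=-\frac{\kappa_q}{(q-1)!}.\tag{B.6}$$

Let $R_j=\sum_c\rho(x_{jc})w_c$, so that $R_j\prec1$. We claim that
$$\begin{aligned}A_{ja}&=w_aR_j+O_\prec(\Psi n^{-1/2}),&\partial_{ja}A_{ja}&=-w_a^2\mathcal I+O_\prec(\Psi n^{-1}),\\ \partial_{ja}^{k-1}A_{ja}&\prec\Psi n^{-k/2}\quad(k\ge3),\qquad&\partial_{lc}\partial_{ja}^{k-1}A_{ja}&\prec\Psi n^{-(k+1)/2}\quad(l\ne j,\ k\ge1).\end{aligned}\tag{B.7}$$
The contributions of $\log J$ are covered by (B.4). For the sum in $A_{ja}$, the four claims follow in order from these facts.

- By Lemma A.2, $(\Pi\rho(X)P)_{ja}=\rho(x_{ja})-w_aR_j+O_\prec(p^{-1/2})$.
- By the same lemma, $\sum_c\rho'(x_{jc})w_c^2=\mathcal I+O_\prec(n^{-1/2})$. The rows other than $j$ contribute $O_\prec(p^{-1})$.
- By (B.3), $\sum_{(m,e)\ne(j,a)}|V^{ja}_{me}|^k\prec n^{1-k}$.
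- For $l\ne j$, (B.3) gives $\sum_{(m,e)\ne(j,a)}|V^{ja}_{me}|^k|V^{lc}_{me}|\prec p^{-1}n^{-k}+p^{-k}$.

Faà di Bruno's formula, with (B.4) and (B.7), now gives
$$\mathcal D_{ja}^k\chi=w_a^kH_k(R_j;\mathcal I)\,\chi+O_\prec(\Psi n^{-k/2}).\tag{B.8}$$

**Step 3: averaging over one row.** Call $F$ as in (B.5) *$j$-neutral* if $F\prec1$ and $\partial_{jc}F\prec\Psi n^{-1/2}$ for all $c$. For example, $\chi$ is $j$-neutral. We claim that for such $F$,
$$\mathbb E'[H_k(R_j;\mathcal I)F]=H_k(\xi_j)\,\mathbb E'F+O_\prec(\Psi),\tag{B.9}$$
$$\mathbb E'[(XP)_{ja}F]\prec\Psi n^{-1/2}.\tag{B.10}$$

Let $\zeta=R_j-\xi_j=\sum_c\psi(x_{jc})w_c$. By Lemma A.2,
$$\partial_{jc}\zeta=\partial_{jc}R_j=w_c(\rho'(x_{jc})-\mathcal I)+O_\prec(n^{-1}).$$
For a polynomial $u$, (B.5) and (B.7) give
$$\mathbb E'[\zeta u(\zeta)F]=\mathbb E'\Big[F\sum_cw_c^2\,\psi_1(x_{jc})\big\{R_ju(\zeta)+(\rho'(x_{jc})-\mathcal I)u'(\zeta)\big\}\Big]+O_\prec(\Psi).$$
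We have $\mathbb E\psi_1=0$ and $\mathbb E[\psi_1\rho']=\mathbb E[\psi\rho]=\mathcal I-1$. By Lemma A.2, the right side is therefore $(\mathcal I-1)\mathbb E'[u'(\zeta)F]+O_\prec(\Psi)$. The Hermite recursion then gives $\mathbb E'[H_m(\zeta;\mathcal I-1)F]\prec\Psi$ for $m\ge1$. Now (B.9) follows from
$$H_k(R_j;\mathcal I)=\sum_m\binom kmH_{k-m}(\xi_j)H_m(\zeta;\mathcal I-1).$$

For (B.10), let $\tau=h^\sharp$ with $h(x)=x$, so that $\mathbb E\tau=1$. Apply (B.5) to $x$, then to $\tau-1$, and finally use (B.9) with $k=1$. Up to errors $O_\prec(\Psi n^{-1/2})$, this gives
$$\mathbb E'[x_{ja}F]=w_a\mathbb E'[\tau(x_{ja})R_jF]=w_a\mathbb E'[R_jF]=w_a\xi_j\,\mathbb E'F .$$
Since $(XP)_{ja}=x_{ja}-w_a\xi_j$, this is (B.10).

**Step 4: the terms $\mathbf s_1,\mathbf s_2,\mathbf s_3$.** Take $F=\chi$ in (B.6). Replacing $\psi_{q-1}$ by its mean costs $O_\prec(n^{-q/2})$, by (B.5) and (B.8) with $k=q$. Then (B.8) and (B.9) give
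$$-\mathbb E'[\chi\psi(x_{ja})]=\frac{\kappa_q\,w_a^{q-1}}{(q-1)!}H_{q-1}(\xi_j)\,\mathbb E'\chi+O_\prec(\Psi n^{-(q-1)/2}).\tag{B.11}$$
Multiply by $w_a$ and sum over $a$. As $H_q'=qH_{q-1}$, we obtain
$$|\Pi\,\mathbb E'\mathbf s_1-\theta\,\nabla T\;\mathbb E'\chi|\prec\Psi s_0 .$$
Since $\|b\|_1\prec n\sqrt p$, (B.11) also gives $|\mathbb E'\mathbf s_2|\prec\phi^{-1/2}s_0$.

For $\mathbf s_3$, let $l\ne j$. By (B.6),
$$\mathbb E'[\chi\psi(x_{la})(XP)_{ja}]=\mathbb E'\Big[\psi_{q-1}(x_{la})\big\{(XP)_{ja}\mathcal D_{la}^{q-1}\chi+(q-1)V^{la}_{ja}\mathcal D_{la}^{q-2}\chi\big\}\Big].$$
The second term is $O_\prec(p^{-1}n^{1-q/2})$. The function $n^{(q-1)/2}\psi_{q-1}(x_{la})\mathcal D_{la}^{q-1}\chi$ is $j$-neutral, by (B.3), (B.4) and (B.7). So (B.10) bounds the whole expression by $O_\prec(\Psi n^{-q/2})$.

For $l=j$, we use $\mathbb E[x\psi(x)]=0$ to get
$$(XP\psi(X)^\top)_{jj}=\sum_ax_{ja}\psi(x_{ja})-\xi_j(R_j-\xi_j)\prec\sqrt n.$$
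Each coordinate of $\mathbb E'\mathbf s_3$ is thus $O_\prec(\Psi n^{1-q/2}+\sqrt n/p)$. Hence $|\mathbb E'\mathbf s_3|\prec\Psi s_0+\phi^{-1/2}$.

**Step 5: the term $\mathbf s_4$.** Let $\mathcal K$ consist of the fixed linear combinations of the matrices
$$\chi_0^{(l)}(\operatorname{tr}\widehat G^2)\,\operatorname{tr}\widehat G^{m_1}\cdots\operatorname{tr}\widehat G^{m_t}\;\widehat G^m,\qquad l,t\ge0,\quad m,m_1,\dots,m_t\ge1.$$
Fix $v\in\{\eta,\Sigma\eta\}$. For $K\in\mathcal K$, let $\mathcal N(K)$ be the expectation of $|\mathbb E'[XKX^\top v]|$ over the event on which we work. Note that $|X^\top v|\prec p$ and $\mathcal N(K)\prec p^{3/2}$.

Integrate $(KX^\top v)_c$ by parts in the direction $\Pi e_je_c^\top P$, and sum over $c$. In this direction $W$ has derivative $Pe_cz^\top+ze_c^\top P$, where $z=X^\top\Sigma\Pi e_j$. Denoting this derivative by a dot, we have
$$\dot J/J=2z^\top Ge_c,\qquad (\operatorname{tr}G^m)^{\boldsymbol\cdot}=-2m\,z^\top G^{m+1}e_c,$$
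$$\sum_ce_c^\top(G^m)^{\boldsymbol\cdot}=-z^\top\sum_{t=1}^m\big(G^{m+1}+(\operatorname{tr}G^t)\,G^{m+1-t}\big).$$
Each derivative creates one more factor $G=\delta\widehat G$. Hence there is $K'\in\mathcal K$, depending only on $K$, such that
$$\Pi\,\mathbb E'[XKX^\top v]=\mathbb E'[\operatorname{tr}K]\,\Pi v-\Pi\,\mathbb E'[\psi(X)KX^\top v]+\delta\,\Pi\Sigma\,\mathbb E'[XK'X^\top v].$$

The first term on the right has norm $O_\prec(\sqrt p)$. By (B.4) and delocalization, $\partial_{jc}^k(KX^\top v)_c\prec p\,n^{-(k+1)/2}$ for $k\ge0$. So (B.6) and (B.7) show that the second term has norm $O_\prec(ps_0)$. The component of $XKX^\top v$ along $\eta$ has size
$$|b^\top KX^\top v|/|\eta|\prec\delta^{-1}\sqrt p\,|Gb|,$$
and Lemma A.3 bounds its expectation. Altogether,
$$\mathcal N(K)\prec\sqrt p+ps_0+\delta^{-1}\sqrt{np}+\delta\,\mathcal N(K').$$
Since $\delta\le n^{-c}$, the last term becomes negligible after a bounded number of iterations. Therefore $\mathbf s_4$ contributes $O_\prec(\delta s_0+\phi^{-1/2})$. Together with Step 4, this proves the proposition. ∎

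### B.3 Proof of Theorems 3.2 and 3.6

**Proof of Theorem 3.2(i).** On $\Omega$, the conditional law of $\xi$ is $g\nu$ plus a measure of mass $1-\int g\,d\nu$. By Lemma 2.3(1),
$$\mathsf d\le1-\int g\,d\nu+C\int|\nabla g|\,d\nu .$$
By (3.1) and Lemma A.2, $|\theta\nabla T(\xi)|\prec s_0$. The claim follows from (B.2) and Proposition B.2. ∎

The remaining statements rest on a deterministic lemma. Assume from now on in this subsection that $\alpha\ge q-2$. Put $t_\mu=0$ if $\alpha>2$. If $\alpha=2$, so that $q=4$, put $t_\mu=3(\mu-\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$.

**Lemma B.3.** Let $\mu,\beta,\theta$ be deterministic, with $|\mu-\operatorname{tr}\Sigma|\prec\sqrt{np}$, $\beta\prec n$ and $\theta\prec1/n$. Put $s=|\theta|\sqrt{q!\,p}$ and $\nu=\nu_{\mu,\beta}$. Let $g$ be a Lipschitz probability density with respect to $\nu$. Suppose that $\|\xi\|_\infty\prec1$ uniformly on its support, and that
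$$\int|\nabla g-\theta g\nabla T|\,d\nu\prec\Psi(1+s).$$
Set $N=(T-t_\mu-q!\,p\theta)/\sqrt{q!\,p}$, and let $\mathbb E_g$ denote expectation under $g\nu$.

(a) We have $\mathbb E_g|N|\le C+o(s)$. If $s=O(1)$, then $N$ converges in law to a standard normal variable.

(b) We have $\mathbb E_g|\widehat T-T|\prec n+\sqrt n\,s$.

(c) If $s\ge c>0$, then $d_{\rm TV}(g\nu,\nu)=2\Phi(s/2)-1+o(1)$.

*Proof.* For even $k\ge2$ and $l\ge0$, define
$$T_{k,l}=\sum_j\sigma_j^lH_k(\xi_j),\qquad Y_{k,l}=\big(\sigma_j^lH_{k-1}(\xi_j)\big)_j,\qquad U_{k,l}=\xi\cdot Y_{k,l}=T_{k,l}+(k-1)T_{k-2,l},$$
where $T_{0,l}=\operatorname{tr}\Sigma^l$. The field $\Pi Y_{k,l}$ is tangent to every level set of $\xi^\top\Sigma\xi$. Its divergence with respect to $\nu$ is therefore
$$\operatorname{div}(\Pi Y_{k,l})-\Pi Y_{k,l}\cdot\Big(\xi+\Big(\frac{n-1}{|\eta|^2}-\frac{\mu\beta}{|\eta|^4}\Big)\Sigma\eta\Big)=-T_{k,l}+\mathcal R_{k,l},$$
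where $\operatorname{div}$ is the Euclidean divergence. Expanding $\Pi$ gives, on the support of $g$,
$$\mathcal R_{k,l}=\frac{\mu-\operatorname{tr}\Sigma}{|\eta|^2}\,U_{k,l+1}+O_\prec\Big(1+\frac{|U_{k,l+1}|+|U_{k,l+2}|}{\phi}\Big).\tag{B.12}$$
For Lipschitz $u$ with $|u|\le1$, integration by parts and the hypothesis on $g$ give
$$\mathbb E_g\big[u\,(T_{k,l}-\mathcal R_{k,l}-\theta\,\nabla T\cdot Y_{k,l})-\nabla u\cdot Y_{k,l}\big]\prec\Psi\sqrt p\,(1+s).\tag{B.13}$$
Taking $u=\tanh(T_{k,l}/\sqrt p)$, we obtain
$$\mathbb E_g|T_{k,l}|\prec\sqrt p\,(1+s)+\mathbb E_g|\mathcal R_{k,l}|.\tag{B.14}$$

The trivial bound $U_{k,l}\prec p$ gives $\mathcal R_{k,l}\prec\sqrt{np}$. Hence, for every even $k\ge2$,
$$\mathbb E_g|T_{k,l}|\prec\Delta:=\sqrt{np}+\sqrt p\,s\prec pn^{-1/2}.$$
Since $q\ge4$, it follows that $\mathbb E_g|U_{q,l}|\prec\Delta$. By (B.12), $\mathbb E_g|\mathcal R_{q,l}|\prec n+\sqrt n\,s$.

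We claim that, for some $c>0$,
$$\mathbb E_g|\mathcal R_{q,0}-t_\mu|\le n^{-c}\sqrt p\,(1+s),\qquad \mathbb E_g|\nabla T\cdot Y_{q,0}-q!\,p|\prec\Delta .\tag{B.15}$$
If $\alpha>2$, the first bound has just been shown. If $\alpha=2$, then (B.14) now gives $\mathbb E_g|T_{4,1}|\prec\sqrt p(1+s)$. Insert the identities
$$U_{4,1}=T_{4,1}+3(\mu-\operatorname{tr}\Sigma),\qquad |\eta|^2=\operatorname{tr}\Sigma^2+T_{2,2}$$
into (B.12) to obtain the first bound in this case too.

For the second bound, $\nabla T=q\,\Pi Y_{q,0}$, so
$$\nabla T\cdot Y_{q,0}=q\big(|Y_{q,0}|^2-U_{q,1}^2/|\eta|^2\big).$$
Here $U_{q,1}^2/|\eta|^2\prec|U_{q,1}|$. Also $H_{q-1}^2-(q-1)!$ is a linear combination of the $H_k$ with even $k\ge2$. This proves (B.15).

(a) Use (B.13) with $(k,l)=(q,0)$ and $u=h(N)$, where $|h|,|h'|\le1$. By (B.15),
$$|\mathbb E_g[Nh(N)-h'(N)]|\le n^{-c}(1+s).$$
The choice $h=\tanh$ bounds $\mathbb E_g|N|$. For bounded $s$, Stein's lemma [11] gives asymptotic normality.

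(b) We have $\widehat T=T((1+e)\xi)$, where $e=\sqrt{\operatorname{tr}\Sigma/\mu}-1\prec\phi^{-1/2}$. Hence $\widehat T-T=qe\,U_{q,0}+O_\prec(n)$, which gives the claim.

(c) By Lemma 2.3(2), part (a) applies with $\theta=0$ to the density proportional to $\chi_0(\|\xi\|_\infty/\log n)$. Thus
$$(T-t_\mu)/\sqrt{q!\,p}\ \text{ is asymptotically standard normal under }\nu .\tag{B.16}$$
Passing to a subsequence, assume that $s\to s_\infty\in(0,\infty]$. Let $\Lambda=\theta(T-t_\mu)-s^2/2$. If $s_\infty=\infty$, then by (a) and (B.16) the event $\{\Lambda>0\}$ has probability tending to $1$ under $g\nu$ and to $0$ under $\nu$.

Suppose that $s_\infty<\infty$. Then $\Lambda$ is asymptotically normal with variance $s_\infty^2$. Its limiting mean is $s_\infty^2/2$ under $g\nu$ and $-s_\infty^2/2$ under $\nu$. By (B.15), $\mathbb E_g\big||\nabla\Lambda|^2-qs_\infty^2\big|\to0$. Let $\Lambda_M$ be $\Lambda$ truncated at $\pm M$. The hypothesis on $g$ gives
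$$\limsup_{n\to\infty}\int|\nabla(ge^{-\Lambda_M})|\,d\nu\le\sqrt q\,s_\infty\big(e^{-M}+e^M\Phi(-M/s_\infty)\big).$$
The right side tends to $0$ as $M\to\infty$. By Lemma 2.3(1), there are $M_n\to\infty$ and constants $c_n$ with $\int|ge^{-\Lambda_{M_n}}-c_n|\,d\nu\to0$. So for each fixed $M$,
$$\int_{|\Lambda|\le M}|g-c_ne^\Lambda|\,d\nu\to0.$$
The integrals of $g$ and of $e^\Lambda$ over $\{|\Lambda|\le M\}$ have the same positive limit, so $c_n\to1$. Thus $g-e^\Lambda\to0$ in $\nu$-probability. Consequently,
$$d_{\rm TV}(g\nu,\nu)=\int(1-g)_+\,d\nu=\int(1-e^\Lambda)_+\,d\nu+o(1)\to2\Phi(s_\infty/2)-1 .\qquad∎$$

**Proof of Theorem 3.2(ii) and Theorem 3.6.** For $\alpha<q-2$, Theorem 3.2(ii) follows from part (i) and (3.1). Let $\alpha\ge q-2$. Then $s\ge cs_0\ge c'>0$ by (3.1).

By Markov's inequality and a diagonal argument, there are $L=n^{o(1)}\geq1$ and events $\Omega_n\in\mathcal H$, with $\Omega_n\subset\Omega$ and $\mathbb P(\Omega_n)\to1$, on which
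$$|\mu-\operatorname{tr}\Sigma|\le L\sqrt{np},\qquad\beta\le Ln,\qquad|\theta|\le L/n,\qquad\mathbb P(\|\xi\|_\infty\geq L\mid\mathcal H)\le1/n,$$
$$1-\int g\,d\nu\le L\Psi,\qquad\int|\nabla g-\theta g\nabla T|\,d\nu\le L\Psi(1+s).$$
Fix any sequence of outcomes in $\Omega_n$. Multiply $g$ by $\chi_0(\|\xi\|_\infty/L)$ and normalize. The resulting density satisfies the hypotheses of Lemma B.3, and its law is within $o(1)$ of $\operatorname{Law}(\xi\mid\mathcal H)$ in total variation. Part (c) gives Theorem 3.2(ii).

If $\alpha>q-2$, then $s\ge n^c$ and $t_\mu=0$. Parts (a) and (b) give $\widehat T=q!\,p\theta\,(1+o_{\mathbb P}(1))$, which is Theorem 3.6. ∎

### B.4 Proof of Theorem 3.4

We have $\widetilde\sigma_k\asymp\phi^{1/2}$ and $\widetilde\sigma_k(y_k\cdot\mathbf w_m)^2=\lambda_m\langle\widetilde{\mathbf u}_m,e_k\rangle^2$. So (3.2) gives $y_k\cdot\mathbf w_m\prec1$ for $m>r$. Together with Lemma 2.3(3), this yields
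$$|\mu-\bar\gamma_i|\prec n^{-1/6}p^{1/2},\qquad\beta\prec1,\qquad d_{\rm TV}(\nu_{\mu,\beta},\nu_{\bar\gamma_i,0})\prec n^{-1/6}.\tag{B.17}$$
We next evaluate $s$. Put $z=\sqrt n\,w$ and $\mathfrak m_k=n^{-1}\sum_az_a^k$.

**Lemma B.4.** Under the assumptions of Theorem 3.4, $\mathfrak m_k\to(k-1)!!$ in probability for each even $k$.

*Proof.* Let $\Theta=(k-1)\mathfrak m_{k-2}-\mathfrak m_k$. For $a\ne c$, set $F=\chi\,z_a^{k-1}z_c\,\Theta$. This is even in $w$, so it is a smooth function of $\widetilde X$.

Rotating columns $a$ and $c$ of $\widetilde X$ leaves $\chi$ unchanged and rotates $(z_a,z_c)$. The derivative of $\Theta$ along this rotation is $O_\prec(1/n)$. Integration by parts along the rotation gives
$$\mathbb E\big[\chi\,\Theta\,\big((k-1)z_a^{k-2}z_c^2-z_a^k\big)\big]=\sum_j\mathbb E\big[F\,\big(\psi(\widetilde x_{ja})\widetilde x_{jc}-\psi(\widetilde x_{jc})\widetilde x_{ja}\big)\big]+O_\prec(1/n),\tag{B.18}$$
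where $j$ runs over all $r+p$ rows of $\widetilde X$.

Let $D$ denote an ordinary partial derivative in an entry of $\widetilde X$. Then $D\lambda=w^\top(DW)w$, $Dw=-G(DW)w$, and
$$DG=-G(DW-D\lambda)G+G^2(DW)ww^\top+ww^\top(DW)G^2.$$

For entries of $X$, the matrices $DW$ and $D^2W$ have entries $O_\prec(n^{-1/2})$ and $O_\prec(n^{-1})$ in the eigenbasis, and $D^3W=0$. In a derivative of $F$, each factor $DW$ or $D^2W$ comes with one additional factor $G$, and $\operatorname{tr}|G|\prec\delta$. Every term of a fourth derivative has at least two such factors, so $D^4F\prec\delta^2n^{-2}$. Integrating by parts three times in $x_{ja}$ and once in $x_{jc}$ gives
$$\mathbb E[F\psi(x_{ja})x_{jc}]=\mathbb E[\psi_3(x_{ja})\tau(x_{jc})\,D_{ja}^3D_{jc}F]\prec\delta^2n^{-2}.$$
The rows of $X$ thus contribute $O_\prec(p\delta^2n^{-2})=O_\prec(n^{-1/2})$ to (B.18).

For an entry of a spike row, $DW$ has entries $O_\prec(\phi^{1/2}n^{-1/2})$ between non-outlier eigenvectors, and $O_\prec(\phi^{1/2})$ otherwise. By (3.2), the outliers are at distance at least $c\sqrt{np}$ from $\lambda$. Hence $DF\prec\delta\phi^{1/2}n^{-1/2}+n^{-1}\prec n^{-1/4}$. One integration by parts shows that the spike rows contribute $O_\prec(n^{-1/4})$.

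Average (B.18) over $a\ne c$ and use $\mathfrak m_2=1$. This gives $\mathbb E[\chi\Theta^2]\prec n^{-1/4}$. The lemma follows from (B.2) and induction on $k$. ∎

Lemma B.4 gives $s/s_*\to1$ in probability. By convexity of total variation, Theorem 3.2 and (B.17),
$$d_{\rm TV}(\operatorname{Law}(\omega),\nu_{\bar\gamma_i,0})\le\mathbb E\,\mathsf d+o(1)=2\Phi(s_*/2)-1+o(1).$$

For the lower bound we may assume that $\alpha\ge q-2$. Consider the deterministic set
$$\mathcal A=\Big\{\omega:\ \operatorname{sgn}(\kappa_q)\big(T(\bar\gamma_i^{1/2}\Sigma^{-1/2}\omega)-t_{\bar\gamma_i}\big)>\tfrac12s_*\sqrt{q!\,p}\Big\}.$$
By (B.17) and $\|\xi\|_\infty\prec1$, replacing $\bar\gamma_i$ by $\mu$ changes this statistic by $O_\prec(n^{-1/6}\sqrt p)$. Lemma B.3(a), applied conditionally as in Section B.3, therefore gives $\mathbb P(\omega\in\mathcal A)=\Phi(s_*/2)+o(1)$. By (B.16), $\nu_{\bar\gamma_i,0}(\mathcal A)=1-\Phi(s_*/2)+o(1)$. Subtracting the two proves the matching lower bound. ∎
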